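# Dvoretzky–Kiefer–Wolfowitz Bounds for Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

A panel quantile model with interactive fixed effects gives each of the $NT$ outcomes its own distribution, and the data contain one draw from each. I show that these distributions can be estimated in Kolmogorov distance about as well as if each had been sampled $\min\{N,T\}$ times. For all but a small fraction of the cells, this needs nothing beyond the model: no condition on densities, moments, magnitudes, smoothness, collinearity or factor strength. Under conditions on leverage, spread and the covariates, it holds for all cells at once, and the estimator is nuclear norm penalized quantile regression, with no constraint, smoothing or sample splitting. Lower bounds show that the first result is optimal up to logarithms. The second is optimal up to a constant when rank and leverage are bounded.

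**Keywords:** Quantile regression, interactive fixed effects, Kolmogorov distance, weak factors, nuclear norm, minimax rates.

## 1 Introduction

Researchers turn to panel quantile regression when their question concerns a distribution, such as the downside risk of one asset in one month. Feng (2019) studies a flexible model for such questions, in which the slopes, the factors, the loadings and the number of factors may all change with the quantile level. Every cell $(i,t)$ of the panel then has its own distribution function. He shows that nuclear norm penalized quantile regression has a small error on average over the cells, uniformly in the level. An average bound leaves open whether any particular cell is fitted well. Nor does it give the same rate for the distribution function of a typical cell, because the badly fitted cells may change from one level to the next.

In this paper, I determine how accurately the $NT$ distribution functions can be estimated. As a benchmark, suppose each cell were sampled $n$ times. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), the empirical distribution functions would have Kolmogorov error of order $1/\sqrt n$ in a typical cell and $\sqrt{\log(NT)/n}$ in the worst one. With one draw per cell, I reach both benchmarks for $n=\min\{N,T\}$, the first up to logarithms.

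The first result uses the model alone. With $r$ factors and a fixed number of covariates, the fraction of cells whose Kolmogorov error exceeds $\varepsilon$ is at most $r/(n\varepsilon^2)$, up to logarithms, simultaneously for all $\varepsilon$. The fixed effects are unrestricted, the cells may have arbitrarily different scales, and no density need exist. Treating the levels one at a time would give $r/(n\varepsilon^3)$, and hence only a cube root rate. I recover the missing factor of $\varepsilon$ by chaining along the quantile levels. The estimator does not need to know $r$, but it is defined by a combinatorial search.

The second result concerns the convex estimator of Feng (2019), with its bound on the fixed effects removed. Suppose that no individual or period has excessive leverage, that the cells have comparable spreads, and that the covariates are not collinear with the fixed effects. Then the rate he obtains on average holds in every cell. No condition is placed on the singular values of the common component. This matters for distributions, because a factor whose effect changes sign across quantiles passes through every degree of weakness on the way.

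My results belong first to the literature on quantile models with factors. Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) analyze nonconvex estimators at a fixed level with strong factors. Belloni et al. (2023) bound the average error of a nuclear norm estimator, and Liu (2026) gives a minimax lower bound for the average error. Wang, Su and Zhang (2022) obtain rates that are uniform over individuals and periods, at a fixed level and with strong factors, by following a nuclear norm step with sample splitting and further regressions. Chen and Feng (2025) allow a factor to be weak at most levels if it is strong at some. All of these papers impose conditions on densities. To my knowledge, my first result is new even for linear quantile regression without fixed effects. Its estimator draws on the comparison sets of Yatracos (1985), the multiscale residual criteria of Davies and Kovac (2001), and the pivotal property used by Chernozhukov, Hansen and Jansson (2009).

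The paper also relates to entrywise analysis of low-rank estimators. Chen et al. (2020) and Chen, Fan, Ma and Yan (2021) treat convex programs with a squared loss, under conditions on the smallest singular value and the condition number. Tran and Vu (2025) remove condition number and gap assumptions for a spectral method with light-tailed noise. Shen and Xia (2023) treat the absolute loss with a well-initialized nonconvex algorithm. I borrow the leave-one-out device from this literature (see also Ding and Chen, 2020) and apply it directly to a nonsmooth convex program. At the median and without covariates, that program is the principal component pursuit of Candès et al. (2011), whose average error under dense noise was studied by Bai and Feng (2019).

Section 2 sets out the model and the convex estimator. Section 3 introduces the *calibrated set*, which yields the other estimator. Section 4 states the main results, Section 5 gives lower bounds, and Section 6 concludes. Appendices A to C contain the proofs, and Appendix D proves two technical lemmas.

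### Notation

Write $n=N\wedge T$ and $K=N\vee T$, and assume $NT\ge2$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and for a function $\|\cdot\|_\infty$ is the supremum norm. For covariate matrices $X_1,\dots,X_p$, let $X\cdot b=\sum_jX_jb_j$. The constants $c$ and $C$ may change from line to line.

## 2 The Model and the Estimator

I condition throughout on the covariates $X_{it}\in\mathbb R^p$ and on the fixed effects. The model is

$$Y_{it}=Q_{0,it}(U_{it}),\qquad Q_0(u)=X\cdot\beta_0(u)+L_0(u),\qquad \operatorname{rank}L_0(u)\le r\le n, \tag{2.1}$$

for $u\in(0,1)$, where $U_{it}$ is uniform on $(0,1)$ and each $Q_{0,it}$ is nondecreasing. Feng (2019) takes these functions to be strictly increasing. The factors and loadings that make up $L_0(u)$ may depend on $u$ in any way. The objects of interest are the functions $F_{0,it}(y)=\mathbb P(Y_{it}\le y)$.

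In the following examples, $q$ is the quantile function of a normal or Student distribution, Cauchy included.

**Example 1 (Location and Scale Factors).** *Let $Q_0(u)=X\cdot\beta^a+L^a+q(u)(X\cdot\beta^b+L^b)$, where $L^a$ and $L^b$ have low rank and the entries of $X\cdot\beta^b+L^b$ lie between two positive constants. Then $L_0(u)=L^a+q(u)L^b$. The scale factors vanish at the median and are arbitrarily weak near it.*

**Example 2 (Factors That Switch On).** *Let $Q_{0,it}(u)=q(u)+X_{it}'\beta_0(u)+\sum_{k<r}\mathbb 1\{u>u_k\}\Lambda_{ki}(u)f_{kt}(u)$. Suppose $X_{it}'\beta_0(u)$ and the products $\Lambda_{ki}(u)f_{kt}(u)\ge0$ are nondecreasing and uniformly Lipschitz in $u$. At each $u_k$ the number of factors changes and the quantile functions may jump.*

Let $M$ be the smallest power of two with $M\ge\sqrt{NT}$, and let $\mathcal G=\{1/M,\dots,(M-1)/M\}$. Any family of matrices $Q(u)$, $u\in\mathcal G$, yields estimated distribution functions

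$$F^Q_{it}(y)=\frac1M\,\#\{u\in\mathcal G:Q_{it}(u)\le y\}. \tag{2.2}$$

This is the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010).

With $\rho_u(z)=z(u-\mathbb 1\{z\le0\})$, the convex estimator is

$$(\hat\beta(u),\hat L(u))\in\arg\min_{\beta,L}\ \sum_{i,t}\rho_u(Y_{it}-X_{it}'\beta-L_{it})+\lambda\|L\|_*. \tag{2.3}$$

Put $\hat Q(u)=X\cdot\hat\beta(u)+\hat L(u)$ and $\hat F=F^{\hat Q}$. Up to the scaling of $\lambda$, this is the estimator of Feng (2019) without his constraint $\|L\|_\infty\le\alpha$.

## 3 The Calibrated Set

If $Q_{0,it}$ is strictly increasing, then $Y_{it}$ falls between $Q_{0,it}(a)$ and $Q_{0,it}(b)$ with probability $b-a$. I ask a candidate model to reproduce these frequencies on every set of cells that can arise from comparing two candidates.

A *path* is a family of matrices $Q(u)$, $u\in\mathcal G$, that is entrywise nondecreasing in $u$. Set $Q(0)=-\infty$ and $Q(1)=+\infty$. The *order* of a path is the smallest $k$ such that every $Q(u)$ has the form $X\cdot\beta+L$ with $\operatorname{rank}L\le k$.

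For $k=0,\dots,n$, let $\mathcal A_k$ consist of the sets $\{(i,t):W^1_{it}\ge0,\ W^2_{it}>0\}$, where $W^1$ and $W^2$ each have the form $X\cdot b+L$ with $\operatorname{rank}L\le2k$. Define

$$d_k=p+2k(N+T),\qquad D_k=(2d_k+3)\log(44NT).$$

A path is *calibrated* if, for all $k$, all $A\in\mathcal A_k$ and all $a<b$ in $\mathcal G\cup\{0,1\}$,

$$\Big|\sum_{(i,t)\in A}\mathbb 1\{Q_{it}(a)\le Y_{it}<Q_{it}(b)\}-(b-a)|A|\Big|\le\sqrt{2D_k(b-a)|A|}+D_k. \tag{3.1}$$

**Assumption 1.** *Given the covariates and the fixed effects, the $U_{it}$ are independent and uniform on $(0,1)$.*

**Lemma 1.** *Under Assumption 1, if each $Q_{0,it}$ is strictly increasing, then $Q_0$ is calibrated with probability at least $1-1/(NT)$.*

*Proof.* See Appendix A. □

The calibrated paths therefore form a confidence set. The next lemma, which is deterministic, shows that its members of low order are close to each other.

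**Lemma 2.** *There is a universal $C$ such that any two calibrated paths $Q$ and $\tilde Q$ of order at most $r$ satisfy, for all $\varepsilon\in(0,1]$,*

$$\#\big\{(i,t):\|F^{\tilde Q}_{it}-F^Q_{it}\|_\infty>\varepsilon/2\big\}\le C D_r\,\frac{\log^3(2/\varepsilon)}{\varepsilon^2}.$$

*Proof.* See Appendix A. □

The idea is that two distribution functions which are far apart at some point must drift apart across some dyadic interval of levels. There are $1/h$ such intervals of length $h$, but the indicators in (3.1) then have variance at most $h$. These two effects cancel at every scale.

Let $\tilde Q(u)=X\cdot\tilde\beta(u)+\tilde L(u)$ be a calibrated path of smallest order, written so that $\operatorname{rank}\tilde L(u)$ does not exceed that order. If no calibrated path exists, take any path. Put $\tilde F=F^{\tilde Q}$.

## 4 The Main Results

The first theorem needs no further assumption.

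**Theorem 1.** *Suppose Assumption 1 holds and each $Q_{0,it}$ is strictly increasing. There is a universal $C$ such that, with probability at least $1-1/(NT)$,*

$$\frac1{NT}\#\big\{(i,t):\|\tilde F_{it}-F_{0,it}\|_\infty>\varepsilon\big\}\le C\Big(\frac p{NT}+\frac rn\Big)\frac{\log(NT)\log^3(2/\varepsilon)}{\varepsilon^2} \tag{4.1}$$

*for all $\varepsilon\in(0,1]$, and*

$$\frac1{NT}\sum_{i,t}\|\tilde F_{it}-F_{0,it}\|_\infty^2\le C\Big(\frac p{NT}+\frac rn\Big)\log^5(NT). \tag{4.2}$$

*Proof.* See Appendix A. □

The supremum over $y$ is taken inside the average, so each cell is judged at its own worst point. Taking $r=0$ gives a result for ordinary linear quantile regression. The slopes need not be identified in Theorem 1. When they are, they can be estimated with the fixed effects still unrestricted.

**Corollary 1.** *Fix $c_0,\gamma>0$, and let $\varepsilon$ make the right side of (4.1) at most $c_0$. Suppose that for every unit vector $b$ and every $W$ of rank at most $2r$, more than $2c_0NT$ cells satisfy $|X_{it}'b+W_{it}|\ge\gamma$. On the event of Theorem 1,*

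$$\|\tilde\beta(u)-\beta_0(u)\|\le\omega/\gamma$$

*whenever $u\in\mathcal G\cap(2\varepsilon,1-2\varepsilon)$ and $Q_{0,it}(u+2\varepsilon)-Q_{0,it}(u-2\varepsilon)\le\omega$ in all but $c_0NT$ cells.*

Indeed, a cell with Kolmogorov error at most $\varepsilon$ has $\tilde Q_{it}(u)$ between $Q_{0,it}(u-2\varepsilon)$ and $Q_{0,it}(u+2\varepsilon)$. So $|\tilde Q_{it}(u)-Q_{0,it}(u)|\le\omega$ in all but $2c_0NT$ cells. By hypothesis, in one of the remaining cells this difference is at least $\gamma\|\tilde\beta(u)-\beta_0(u)\|$.

Section 5 shows that the exceptional cells in Theorem 1 cannot be avoided. The following conditions remove them and allow a convex estimator. They are imposed on an arbitrary set of levels $\mathcal U\subset(0,1)$, which the researcher need not know. From here on $r\ge1$.

**Assumption 2 (Comparable Spreads).** *There are $\kappa\ge1$ and $\delta>0$ with the following property. For each $u\in\mathcal U$, $[u-\delta,u+\delta]\subset(0,1)$, and some $s(u)\ge0$ satisfies*

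$$\frac{s(u)}\kappa\le\frac{Q_{0,it}(v')-Q_{0,it}(v)}{v'-v}\le s(u)$$

*for all cells and all $u-\delta\le v<v'\le u+\delta$.*

**Assumption 3 (Leverage).** *There is $m\ge1$ such that, for each $u\in\mathcal U$, the orthogonal projections onto the column and row spaces of $L_0(u)$ have diagonal entries at most $m/N$ and $m/T$, respectively.*

**Assumption 4 (Covariates).** *$\|X_{it}\|\le1$ in all cells. There is $\gamma\in(0,1]$ such that $\|X\cdot b+W\|_F\ge\gamma\sqrt{NT}\|b\|$ for all $b$ and all $W$ of rank at most $k_0=\lceil32r/\gamma^2\rceil$.*

When $s(u)>0$, Assumption 2 says that all the densities are of order $1/s(u)$ near the $u$th quantile. The window $\delta$ may shrink with the sample, and nothing is assumed outside it. The case $s(u)=0$ describes an atom.

Assumption 3 is the usual incoherence condition. It holds with bounded $m$ if a fixed number of factors and loadings are bounded and have nondegenerate second moment matrices. Each factor can then be multiplied by any constant, however large or small.

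Assumption 4 is the noncollinearity condition of Moon and Weidner (2015) with a larger rank. It lets the covariates load on the same factors as the outcome. It implies $p\le\gamma^{-2}$, and it is vacuous if $p=0$.

Define

$$\zeta=\frac{mr}{\sqrt{NT}}\Big(\lambda+\frac{K\log(NT)}\lambda\Big).$$

**Theorem 2.** *Under Assumptions 1–4, there is $C$ depending only on $(\kappa,\gamma)$ such that the following holds if $\lambda\ge C\sqrt K$ and $\delta\ge C\zeta$. With probability at least $1-1/(NT)$, for all $u\in\mathcal U$, every solution of (2.3) satisfies $\operatorname{rank}\hat L(u)\le Cr$,*

$$\|\hat\beta(u)-\beta_0(u)\|+\|\hat L(u)-L_0(u)\|_\infty\le Cs(u)\zeta, \tag{4.3}$$

*and, in every cell,*

$$Q_{0,it}(u-C\zeta)\le\hat Q_{it}(u)\le Q_{0,it}(u+C\zeta). \tag{4.4}$$

*Proof.* See Appendix B. □

The choice $\lambda=\sqrt{K\log(NT)}$ involves no unknown quantity and gives $\zeta=2mr\sqrt{\log(NT)/n}$. For bounded $m$ and $r$, (4.3) is then the root mean square rate of Feng (2019), now in the maximum norm and without his factor $\alpha^2$. At an atom, (4.3) gives exact recovery, the phenomenon known as dense error correction (Ganesh et al., 2010).

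**Corollary 2.** *Let $\pi=|\mathcal G\setminus\mathcal U|/M$. On the event of Theorem 2,*

$$\max_{i,t}\|\hat F_{it}-F_{0,it}\|_\infty\le C\zeta+\pi+1/M.$$

By (4.4), a level $u\in\mathcal G\cap\mathcal U$ is counted in (2.2) if $u+C\zeta<F_{0,it}(y)$. It is not counted if $u-C\zeta>F_{0,it}(y)$. The corollary follows.

In Examples 1 and 2, $q'$ is bounded away from zero and is regularly varying at $0$ and $1$. So Assumption 2 holds, with $\kappa$ free of $\delta$, at all levels farther than $2\delta$ from $0$, $1$ and the $u_k$. Take $\delta=C\zeta$ and $\lambda=\sqrt{K\log(NT)}$. If Assumptions 3 and 4 hold with fixed $m$, $r$ and $\gamma$, and $\log(NT)=o(n)$, then

$$\max_{i,t}\ \sup_{y\in\mathbb R}|\hat F_{it}(y)-F_{0,it}(y)|=O_p\Big(\sqrt{\frac{\log(NT)}{N\wedge T}}\Big). \tag{4.5}$$

This covers the tails and the points where the number of factors changes.

## 5 Lower Bounds

Both rates are already forced by the Gaussian location model. Let $Y=L+Z$, where $Z$ has independent standard normal entries. This is (2.1) with $p=0$ and $L_0(u)=L+\Phi^{-1}(u)\mathbf 1\mathbf 1'$, where $\Phi$ is the normal distribution function.

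**Theorem 3.** *There is a universal $c>0$ such that every estimator $\check F$ has the following properties.*

*(i) If $2\le r\le n$ and $\varepsilon\le1/8$, then for some $L$ of rank at most $r-1$, the expected fraction of cells with $\|\check F_{it}-F_{0,it}\|_\infty>\varepsilon$ is at least $c\min\{1,r/(n\varepsilon^2)\}$.*

*(ii) If $n\ge8$, then for some $L$ of rank one, for which Assumption 3 holds at all levels with $m=19$,*

$$\mathbb P\Big(\max_{i,t}\|\check F_{it}-F_{0,it}\|_\infty\ge c\min\big\{1,\sqrt{\log(NT)/n}\big\}\Big)\ge\frac12.$$

*Proof.* See Appendix C. □

Part (i) matches (4.1), up to logarithms, in $r$, $n$ and $\varepsilon$ at once. With $\varepsilon=1/8$, it also shows that no estimator is consistent in all cells if Assumption 3 is dropped. Part (ii) matches (4.5).

## 6 Concluding Remarks

In a quantile model with interactive fixed effects, one observation per cell is worth about $N\wedge T$ direct observations of that cell's distribution. This is true of a typical cell under the model alone. Under Assumptions 2–4 it is true of every cell, and convex programming suffices.

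Several questions remain. I do not know whether the guarantee of Theorem 1 can be attained in polynomial time. I have not optimized its logarithms, or the dependence on $m$ and $r$ in Theorem 2. Both theorems assume independent $U_{it}$, and neither gives a limit distribution.

## Appendix A Proofs of Lemmas 1 and 2 and Theorem 1

*Proof of Lemma 1.* By Warren's theorem, $s\ge d$ real polynomials of degree at most two in $d$ variables take at most $(16es/d)^d$ sign patterns in $\{-1,0,1\}^s$ (Warren, 1968; Alon, 1995, Section 5). Srebro, Alon and Jaakkola (2004) applied this bound to low-rank matrices.

The entries of $X\cdot b+L$ with $\operatorname{rank}L\le2k$ are quadratic polynomials in $d_k$ variables. They therefore take at most $(44NT)^{d_k}$ sign patterns, and this bound is trivial if $NT<d_k$. Hence the nonrandom collection $\mathcal A_k$ has at most $(44NT)^{2d_k}$ members.

By strict monotonicity, the indicator in (3.1) for $Q_0$ equals $\mathbb 1\{a\le U_{it}<b\}$. By Bernstein's inequality, each instance of (3.1) fails with probability at most $2e^{-D_k}$. There are at most $M^2\le4NT$ pairs $(a,b)$. The total failure probability is at most $8NT(n+1)(44NT)^{-3}\le1/(NT)$. □

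*Proof of Lemma 2.* Write $D=D_r$. Let $J\ge3$ be the integer with $\varepsilon/16<2^{-J}\le\varepsilon/8$. I show that the number of cells in question is at most $2^{14}J^3D/\varepsilon^2$.

If $\varepsilon<16J/M$, this number exceeds $NT$. Otherwise $2^{-J}$ is a multiple of $1/M$, and we can choose a multiple $\eta$ of $1/M$ with

$$\frac\varepsilon{16J}\le\eta\le\frac\varepsilon{8J}<2^{-J}.$$

Consider a cell in which $F^{\tilde Q}_{it}(y)-F^Q_{it}(y)>\varepsilon/2$ for some $y$. Let $u^*$ be the smallest multiple of $2^{-J}$ that exceeds $F^Q_{it}(y)$. Then $u^*+J\eta<F^{\tilde Q}_{it}(y)<1$, and so

$$\tilde Q_{it}(u^*+J\eta)\le y<Q_{it}(u^*).$$

Let $u_j$ be $u^*$ rounded down to a multiple of $2^{-j}$. The inequality $\tilde Q_{it}(u_j+j\eta)<Q_{it}(u_j)$ holds at $j=J$. It fails at $j=0$, since $u_0=0$. Take the first $j$ at which it holds, and put $a=u_{j-1}$ and $b=u_j$. Then

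$$Q_{it}(a)\le\tilde Q_{it}\big(a+(j-1)\eta\big)\le\tilde Q_{it}(b+j\eta)<Q_{it}(b). \tag{A.1}$$

In particular $b\ne a$, so $b=a+h$ with $h=2^{-j}>\eta$.

For each pair $(j,a)$ that arises in this way, let $A$ be the set of all cells satisfying (A.1). The middle inequality is automatic, so $A\in\mathcal A_r$. (If $a=0$, take $W^1=0$.) On $A$, an interval to which $\tilde Q$ assigns probability $h+\eta$ lies inside one to which $Q$ assigns probability $h$. Applying (3.1) to both paths gives

$$(h+\eta)|A|-\sqrt{4Dh|A|}-D\le h|A|+\sqrt{2Dh|A|}+D.$$

Thus $\eta|A|\le4\sqrt{Dh|A|}+2D$. Since $\eta<h$, this implies $|A|\le64Dh/\eta^2$.

For each $j$ there are at most $2^{j-1}=1/(2h)$ values of $a$. The number of cells considered is therefore at most $32JD/\eta^2\le2^{13}J^3D/\varepsilon^2$. Exchanging $Q$ and $\tilde Q$ handles deviations of the other sign. □

*Proof of Theorem 1.* On the event of Lemma 1, $Q_0$ is a calibrated path of order at most $r$, and hence so is $\tilde Q$. Also $\|F^{Q_0}_{it}-F_{0,it}\|_\infty\le1/M$. For $\varepsilon\ge2/M$, (4.1) follows from Lemma 2. For smaller $\varepsilon$ its right side exceeds one when $C$ is large, because strict monotonicity forces $p+r\ge1$. To obtain (4.2), multiply (4.1) by $2\varepsilon$ and integrate over $[(NT)^{-1/2},1]$. The remaining range contributes at most $1/(NT)$. □

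## Appendix B Proof of Theorem 2

Constants depend only on $(\kappa,\gamma)$. The conditions of the theorem imply $mr\lambda\le\sqrt{NT}$ and $N,T\ge2$.

Until the last two steps, fix $u\in\mathcal U$ with $s(u)>0$ and drop it from the notation. The estimator is scale equivariant, so take $s(u)=1$. Write

$$b=\beta-\beta_0,\qquad\Delta=L-L_0,\qquad E=X\cdot b+\Delta,\qquad V=Y-Q_0(u).$$

I first change the loss outside a small window. Let $[x]$ be the point of $[-\delta_0,\delta_0]$ nearest to $x$, where $\delta_0=\delta/(2\kappa)$. Define

$$\ell_{it}(e)=\int_0^e\big(\mathbb 1\{V_{it}\le[x]\}-u+x-[x]\big)dx,\qquad\bar\ell_{it}=\mathbb E\ell_{it},\qquad\nu_{it}=\ell_{it}-\bar\ell_{it}.$$

These functions have three properties.

- Each $\ell_{it}$ is convex, and it equals $\rho_u(V_{it}-e)-\rho_u(V_{it})$ for $|e|\le\delta_0$.
- By Assumption 2, $\bar\ell_{it}(0)=\bar\ell_{it}'(0)=0$, and the difference quotients of $\bar\ell_{it}'$ lie in $[1,\kappa]$.
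- The $\nu_{it}$ are independent, centered and 1-Lipschitz, and they vanish at zero.

For $z\in\mathbb R^T$, put $\nu_i(z)=\sum_t\nu_{it}(z_t)$.

By a *program* I mean the minimization of $\mathcal L(E)+\lambda\|L_0+\Delta\|_*$ over $(b,\Delta)$, for one of the following losses.

- A *full program* has $\mathcal L(E)=\sum_{i,t}\ell_{it}(E_{it})-\langle\Theta,E\rangle$, where the tilt $\Theta$ is any matrix with $\|\Theta\|_\infty\le2/(NT)$.
- The *row $i$ program* has no tilt and uses $\bar\ell_{it}$ in place of $\ell_{it}$ in row $i$. Its loss is denoted $\mathcal L^{(i)}$. Column programs are defined in the same way.

All bounds below hold simultaneously for all tilts. Every program is convex and coercive. Each solution has a *certificate* $G$, that is, a matrix with

$$-G\in\partial\mathcal L(E),\qquad G\in\lambda\,\partial\|L\|_*,\qquad\langle G,X_j\rangle=0\ \text{ for all }j. \tag{B.1}$$

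If $L=\sum_j\sigma_jl_jc_j'$ is a singular value decomposition with $\sigma_j>0$, the middle condition says that $\|G\|\le\lambda$, $Gc_j=\lambda l_j$ and $G'l_j=\lambda c_j$.

Lemma 4 below shows that a certificate has only $O(r)$ large singular values. Lemma 5 uses this fact to reduce each row to a regression of dimension $O(r)$.

**Lemma 3 (Separation).** *For all $(b,\Delta)$,*

$$\sqrt{NT}\|b\|+\|\Delta\|_F\le C\big(\|E\|_F+\|\Delta\|_*/\sqrt r\big),$$

$$\|L_0+\Delta\|_*-\|L_0\|_*\ge\tfrac12\|\Delta\|_*-C\sqrt r\|E\|_F.$$

*Proof.* The best rank $k_0$ approximation of $\Delta$ has Frobenius error at most $\|\Delta\|_*/\sqrt{k_0}$. So Assumption 4 gives $\gamma\sqrt{NT}\|b\|\le\|E\|_F+\|\Delta\|_*/\sqrt{k_0}$. Hence

$$\|\Delta\|_F\le\|E\|_F+\sqrt{NT}\|b\|\le\frac2\gamma\|E\|_F+\frac{\|\Delta\|_*}{\sqrt{32r}},$$

and the first claim follows.

Let $P_1$ and $P_2$ project onto the column and row spaces of $L_0$, and let $\Delta_\perp=(I-P_1)\Delta(I-P_2)$. Then $\|L_0+\Delta_\perp\|_*=\|L_0\|_*+\|\Delta_\perp\|_*$ and $\|\Delta-\Delta_\perp\|_*\le\sqrt{2r}\|\Delta\|_F$. Therefore $\|L_0+\Delta\|_*-\|L_0\|_*\ge\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F$. Substituting the last display proves the second claim. □

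**Lemma A1.** *Each of the following holds with probability at least $1-(NT)^{-5}$.*

*(i) For fixed $R>0$ and a fixed set of cells, $|\sum\nu_{it}(E_{it})|\le CR\sqrt K$ whenever $\|\Delta\|_*+\sqrt{NT}\|b\|\le R$. The sum runs over that set.*

*(ii) For fixed $i$, a fixed $o\in\mathbb R^T$ and a fixed subspace $\mathcal S$, every $z\in\mathcal S$ satisfies*

$$|\nu_i(o+z)-\nu_i(o)|\le\|z\|^2/64+C\big(\dim\mathcal S+\log(NT)\big).$$

*Proof.* See Appendix D. □

**Lemma 4 (Certificates).** *With probability at least $1-(1+N+T)(NT)^{-5}$, every solution of every program satisfies*

$$\|E\|_F+\|\Delta\|_F+\sqrt{NT}\|b\|\le C\sqrt r\lambda, \tag{B.2}$$

*and each of its certificates has at most $Cr$ singular values that are at least $\lambda/2$. In particular, $\operatorname{rank}L\le Cr$.*

*Proof.* Let $\mathcal R$ be the ball $\|\Delta\|_*+\sqrt{NT}\|b\|\le C_1r\lambda$, with $C_1$ chosen below. Note that $|\langle\Theta,E\rangle|\le2\|E\|_F/\sqrt{NT}$. If $\lambda/\sqrt K$ is large enough given $C_1$, then Lemma A1(i) shows that every loss satisfies

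$$\tfrac12\|E\|_F^2-r\lambda^2\le\mathcal L(E)\le\tfrac\kappa2\|E\|_F^2+r\lambda^2\quad\text{on }\mathcal R. \tag{B.3}$$

Take a point of $\mathcal R$ whose objective is no larger than at the origin. By (B.3) and Lemma 3,

$$\tfrac12\|E\|_F^2+\tfrac\lambda2\|\Delta\|_*\le r\lambda^2+C\sqrt r\lambda\|E\|_F.$$

This gives $\|E\|_F\le C\sqrt r\lambda$ and $\|\Delta\|_*\le Cr\lambda$, and then (B.2) by Lemma 3. The constants do not depend on $C_1$. For large $C_1$, the convex sublevel set thus misses the boundary of $\mathcal R$, so it lies inside $\mathcal R$. This proves (B.2).

Suppose a certificate $G$ has $k$ singular values of at least $\lambda/2$. Let $W$ be the sum of the corresponding $k$ products of left and right singular vectors. Then $\langle G,W\rangle\ge k\lambda/2$ and $\|W\|_F^2=\|W\|_*=k$. Put $\theta=\lambda/(4\kappa)$. If $(b,\Delta-\theta W)\in\mathcal R$, then (B.1) and (B.3) give

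$$\frac{\theta k\lambda}2\le\mathcal L(E-\theta W)-\mathcal L(E)\le\kappa\|E\|_F^2+\kappa\theta^2k+2r\lambda^2.$$

Hence $k\le C_2r$, with $C_2$ free of $C_1$. Choose $C_1$ large enough that this point lies in $\mathcal R$ for $k=\lfloor C_2r\rfloor+1$. That value of $k$ is then impossible. Finally, $G$ has at least $\operatorname{rank}L$ singular values equal to $\lambda$. □

The check loss is flat between observations, so two nearby solutions cannot be compared by strong convexity. The next lemma gives a weaker form of curvature, with a remainder proportional to a truncation level $\tau$. Let $\phi_\tau(h)=|h|(|h|\wedge\tau)$.

**Lemma A2.** *Fix $i$ and $\tau\ge1/N$. With probability at least $1-(NT)^{-5}$, the following holds for all $E$ and $\tilde E$ whose parameters satisfy (B.2) and the rank bound of Lemma 4, and for all $-\tilde G\in\partial\mathcal L^{(i)}(\tilde E)$:*

$$\mathcal L^{(i)}(E)-\mathcal L^{(i)}(\tilde E)+\langle\tilde G,E-\tilde E\rangle\ge\frac18\sum_{j,t}\phi_\tau(E_{jt}-\tilde E_{jt})-C\tau rK\log(NT).$$

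*Proof.* See Appendix D. □

Fix a row $i$ and split the $i$th unit vector as $e_i=g+w$, with $g=P_1e_i$. By Assumption 3, $\|g\|^2\le m/N$ and $\|g\|_\infty\le m/N$. Also $L_0'w=0$. For $L=\sum_j\sigma_jl_jc_j'$, define

$$y=L'w=\Delta'w,\qquad a=\lambda\sum_j\sigma_j(l_j'w)^2,\qquad S^2=\frac{mr}N\big(\lambda^2+K\log(NT)\big).$$

Note that $S^2\ge r\log(NT)\ge1$.

**Lemma 5 (Row Bound).** *On the event of Lemma 4, outside a further event of probability $2(NT)^{-5}$, every solution of every full program satisfies $a+\|y\|^2\le CS^2$.*

*Proof.* *Step 1: an inequality within the row.* Row $i$ of $E$, written as a column, is $v+y$, where $v=E'g+(X\cdot b)'w$. By (B.2) and $\|X_{it}\|\le1$, both terms of $v$ have norm at most $CS$. Since $Gc_j=\lambda l_j$,

$$a=w'GL'w=\langle G'e_i,y\rangle-\langle G'g,y\rangle,\qquad\|G'g\|\le\lambda\|g\|\le S.$$

By (B.1), $\langle G'e_i,y\rangle$ is at most the loss of row $i$ at $v$ minus its loss at $v+y$. The functions $\bar\ell_{it}$ contribute at most $\frac\kappa2\|v\|^2-\frac12\|v+y\|^2\le CS^2-\frac14\|y\|^2$ to this difference. The tilt contributes at most $2\|y\|$. Hence

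$$a+\tfrac18\|y\|^2\le CS^2+\nu_i(v)-\nu_i(v+y). \tag{B.4}$$

Choose a solution and a certificate of the row $i$ program as measurable functions of the other rows, and mark all their quantities with a tilde. For this solution (B.4) holds without the $\nu_i$ terms. Thus $\|\tilde y\|\le CS$.

*Step 2: comparing the two solutions.* Let $H=E-\tilde E$. Let $x$ be the amount by which $(b,\Delta)$ exceeds the minimum of the row $i$ program. By (B.1), $x=x_1+x_2$, where

$$x_1=\mathcal L^{(i)}(E)-\mathcal L^{(i)}(\tilde E)+\langle\tilde G,H\rangle\ge0,\qquad x_2=\lambda\|L\|_*-\langle\tilde G,L\rangle\ge0.$$

Since $(b,\Delta)$ solves a full program and $|\langle\Theta,H\rangle|\le C$,

$$x\le C+\nu_i(\tilde v+\tilde y)-\nu_i(v+y). \tag{B.5}$$

Let $\Pi$ project onto the right singular vectors of $\tilde G$ with singular values at least $\lambda/2$, and let $\Pi^\perp=I-\Pi$. The range of $\Pi$ has dimension at most $Cr$ and contains $\tilde y$. For unit vectors $l$ and $c$,

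$$l'\tilde Gc\le\frac\lambda2+\frac{\|\tilde Gc\|^2}{2\lambda}\le\lambda-\frac{3\lambda}8\|\Pi^\perp c\|^2.$$

It follows that $x_2\ge\frac{3\lambda}8\sum_j\sigma_j\|\Pi^\perp c_j\|^2$. As $y=\sum_j\sigma_j(l_j'w)c_j$, the Cauchy–Schwarz inequality gives $\|\Pi^\perp y\|^2\le8ax_2/(3\lambda^2)$. For $\lambda\ge64\sqrt K$, therefore,

$$\|\Pi^\perp y\|_1\le\sqrt T\|\Pi^\perp y\|\le(a+x)/64. \tag{B.6}$$

Next apply Lemma A2 with $\tau=512m/N$. If $|z|\le\tau$, then $|zh|\le\phi_\tau(h)+z^2$ for all $h$. Taking $z=512g_j$ and $h=H_{jt}$ and summing gives

$$512\|H'g\|_1\le\sum_{j,t}\phi_\tau(H_{jt})+CTm/N\le8x_1+CS^2.$$

That is,

$$\|H'g\|_1\le x/64+CS^2. \tag{B.7}$$

*Step 3: closing the inequalities.* Let $o=\tilde E'g$. Let $\mathcal S$ be spanned by the range of $\Pi$ and the vectors $X_j'w$. Both are independent of row $i$, so Lemma A1(ii) applies conditionally on the other rows, and $\dim\mathcal S\le Cr$. We have

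$$\tilde v+\tilde y=o+z_1,\qquad v=o+z_2+H'g,\qquad v+y=o+z_3+H'g+\Pi^\perp y,$$

where $z_1=(X\cdot\tilde b)'w+\tilde y$, $z_2=(X\cdot b)'w$ and $z_3=z_2+\Pi y$ all lie in $\mathcal S$. Here $\|z_1\|,\|z_2\|\le CS$ and $\|z_3\|^2\le CS^2+2\|y\|^2$.

Add (B.4) and (B.5). Use Lemma A1(ii) for $z_1,z_2,z_3$, and use that $\nu_i$ is 1-Lipschitz in $\|\cdot\|_1$ for the remaining terms. The values $\nu_i(o)$ cancel, leaving

$$a+x+\tfrac18\|y\|^2\le CS^2+\tfrac1{16}\|y\|^2+3\|H'g\|_1+2\|\Pi^\perp y\|_1.$$

By (B.6) and (B.7), the last two terms sum to at most $CS^2+\frac5{64}(a+x)$. This proves the lemma. □

**Remark 1.** The projection $\Pi$ is built from the certificate, not from the estimate. This is why the singular values of $L_0$ play no role.

I now complete the proof of the theorem in four steps.

*From rows to entries.* Apply Lemma 5 to every row and, after transposing, to every column. The total failure probability is at most $4(NT)^{-4}$. Mark the quantities for column $t$ with a subscript $c$. Then $e_t=g_c+w_c$, $y_c=\Delta w_c$ and $SS_c=\lambda\zeta$. We have

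$$\Delta_{it}=w'Lw_c+y'g_c+g'y_c+g'\Delta g_c.$$

By Cauchy–Schwarz, $|w'Lw_c|\le\sqrt{aa_c}/\lambda\le C\zeta$. The next two terms are at most $C\zeta$ in absolute value, since $\|g\|\le S/\lambda$ and $\|g_c\|\le S_c/\lambda$. By (B.2), so are the last term and $\|b\|$. Thus every solution of every full program satisfies

$$\|E\|_\infty\le\|b\|+\|\Delta\|_\infty\le C_3\zeta. \tag{B.8}$$

*Returning to the check loss.* The condition on $\delta$ makes $C_3\zeta<\delta_0$. The modified objective and the tilted check objective agree, up to a constant, where $\|E\|_\infty\le\delta_0$. So the solutions above minimize the tilted check objective locally, and hence globally. Suppose it had another minimizer violating (B.8). The segment joining the two would contain a minimizer with $\|b\|+\|\Delta\|_\infty\in(C_3\zeta,\delta_0)$. That point would solve the full program, contradicting (B.8). The two sets of minimizers therefore coincide.

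*Atoms.* Suppose $s(u)=0$. For $h>0$, the outcomes $Y_{it}+h(U_{it}-u)$ have the same $u$th quantiles and satisfy Assumption 2 at $u$ with $s(u)=h$. The argument so far used the low-rank structure only at level $u$, so it applies to them. With probability at least $1-4(NT)^{-4}$, its conclusion holds for infinitely many $h\in\{1,1/2,1/3,\dots\}$.

Along these $h$ the objectives converge uniformly, and their minimizers converge to $(b,\Delta)=0$. So the origin minimizes the tilted check objective for every $\|\Theta\|_\infty\le2/(NT)$. Now let $\|\Theta\|_\infty\le1/(NT)$ and take any minimizer. Optimality of the origin under the tilt $\Theta+\operatorname{sign}(E)/(NT)$ forces $E=0$. Then $\|L_0+\Delta\|_*=\|L_0\|_*$, and Lemma 3 gives $(b,\Delta)=0$.

*Uniformity in the level.* Choose at most $NT$ points of $\mathcal U$ such that each $u\in\mathcal U$ is within $1/(NT)$ of one of them, say $u_0$. The preceding conclusions hold at all these points with probability at least $1-4(NT)^{-3}\ge1-1/(NT)$.

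Since $\rho_u(z)=\rho_{u_0}(z)+(u-u_0)z$, problem (2.3) at $u$ is a tilted problem at $u_0$ with $\|\Theta\|_\infty\le1/(NT)$. Its solutions therefore have rank at most $Cr$ and lie within $C_3s(u_0)\zeta$ of $(\beta_0(u_0),L_0(u_0))$ in the norm of (4.3).

Because $\delta>1/(NT)$, Assumption 2 gives $s(u_0)\le\kappa s(u)$ and $\|Q_0(u)-Q_0(u_0)\|_\infty\le s(u_0)/(NT)$. By Assumption 4, the parameters at $u$ and $u_0$ then differ by at most $Cs(u_0)/(NT)$ in the same norm. This proves (4.3). The lower bound in Assumption 2 turns it into (4.4), after enlarging $C$. □

## Appendix C Proof of Theorem 3

By transposing if necessary, take $N\ge T$.

*Part (i).* Let $\theta=4\varepsilon\le1/2$ and $B=\lfloor1/(4\theta^2)\rfloor\ge1$. Split the first $\min\{T,(r-1)B\}$ columns into at most $r-1$ blocks of at most $B$ columns. On each intersection of a row and a block, let $L$ equal $\theta$ times an independent random sign. Set $L=0$ elsewhere. Then $\operatorname{rank}L\le r-1$.

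Fix a cell in a block and condition on all signs other than its own. The two possible distribution functions of this cell are at Kolmogorov distance $2\Phi(\theta)-1>2\varepsilon$. The two laws of the data are at total variation distance at most $2\Phi(\theta\sqrt B)-1<1/2$. So the error in this cell exceeds $\varepsilon$ with probability at least $1/4$, on average over its sign. Sum over the cells and choose the least favorable signs.

*Part (ii).* Let $a\in\mathbb R^N$ and $b\in\mathbb R^T$ have alternating entries $\pm1$. Put $\theta^2=\min\{1,\log N/(4T)\}$ and $L^{(j)}=(a+\theta e_j)b'$ for $j=1,\dots,N$.

For $z=a+\theta e_j$, the projection onto the span of $\mathbf 1$ and $z$ has diagonal entries

$$\frac1N+\frac{(z_i-\bar z)^2}{\sum_l(z_l-\bar z)^2}\le\frac1N+\frac9{N/2}=\frac{19}N.$$

The same calculation applies to $b$, so Assumption 3 holds with $m=19$.

The Kullback–Leibler divergence of the law under $L^{(j)}$ from the law under $ab'$ is $\theta^2T/2\le(\log N)/8$. By Fano's inequality, any guess of $j$ is wrong with probability at least $1/2$ for some $j$. Two distinct hypotheses differ in some cell by a Kolmogorov distance of $2\Phi(\theta/2)-1>\theta/3$. A maximal error below $\theta/6$ would therefore identify $j$. Since $\log N\ge\frac12\log(NT)$, the claim follows. □

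## Appendix D Proofs of Lemmas A1 and A2

*Proof of Lemma A1.* Let $\xi$ have independent Rademacher entries. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give the following. For independent centered 1-Lipschitz random functions $\nu_k$, a bounded set $\mathcal Z$, and a convex increasing $\Psi\ge0$,

$$\mathbb E\Psi\Big(\sup_{z\in\mathcal Z}\Big|\sum_k\big(\nu_k(o_k+z_k)-\nu_k(o_k)\big)\Big|\Big)\le\mathbb E\Psi\Big(4\sup_{z\in\mathcal Z}|\langle\xi,z\rangle|\Big). \tag{D.1}$$

Also, for a projection $P$ of rank $d$ and an independent standard normal vector $Z$,

$$\mathbb Ee^{\|P\xi\|^2/4}=\mathbb Ee^{\langle\xi,PZ\rangle/\sqrt2}\le\mathbb Ee^{\|PZ\|^2/4}=2^{d/2}. \tag{D.2}$$

For (i), set $\nu_{it}=0$ outside the given cells. On the ball of radius $R$, $|\langle\xi,E\rangle|\le R(\|\xi\|\vee\|P_X\xi\|_F)$, where $P_X$ projects onto the span of $X_1,\dots,X_p$. The standard bound $\mathbb P(\|\xi\|>C(\sqrt K+x))\le2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5) implies $\mathbb Ee^{c\|\xi\|^2}\le e^{CK}$. Apply (D.1) with $\Psi(x)=\exp(cx^2/R^2)$ for small $c$, and use (D.2) and Markov's inequality. The claimed bound fails with probability at most $e^{-10K}\le(NT)^{-5}$.

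For (ii), let $d=\dim\mathcal S$ and take $\Psi(x)=\exp(x^2/(64R^2))$. By (D.1) and (D.2), the supremum over $z\in\mathcal S$ with $\|z\|\le R$ is at most $8R\sqrt{d+x}$, with probability at least $1-e^{-x}$. Take a union bound over $R=2^j$ and $x=5\log(NT)+j+1$ for $j\ge0$. Given $z$, the smallest $j$ with $\|z\|\le2^j$ has $4^j\le4\|z\|^2+1$. The claim follows from

$$8\cdot2^j\sqrt{d+5\log(NT)+j+1}\le4^j/256+C\big(d+\log(NT)\big).\qquad\square$$

*Proof of Lemma A2.* In a given cell, let $\ell$ be the loss of the row $i$ program, $e$ the entry of $\tilde E$, and $h$ the entry of $E-\tilde E$. By convexity, the cell contributes at least

$$\Gamma=\ell(e+h)-2\ell(e+h/2)+\ell(e)\ge0$$

to the left side, whichever subgradient is used. For fixed $(e,h)$, we have $\mathbb E\Gamma\ge h^2/4$ and $|\Gamma-\mathbb E\Gamma|\le|h|$. So $Z=\min\{1,\tau/|h|\}\Gamma$ satisfies

$$0\le Z\le\Gamma,\qquad\mathbb EZ\ge\phi_\tau(h)/4,\qquad|Z-\mathbb EZ|\le\tau,\qquad\operatorname{Var}Z=\mathbb E[Z(Z-\mathbb EZ)]\le\tau\,\mathbb EZ.$$

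For a fixed pair $(E,\tilde E)$, Bernstein's inequality gives

$$\sum\Gamma\ge\frac18\sum\phi_\tau(h)-2\tau x \tag{D.3}$$

with probability at least $1-e^{-x}$.

It remains to make (D.3) uniform. Write each $\Delta$ as a product of two matrices with inner dimension at most $Cr$ and entries bounded by $C\sqrt{NT}$. Round these entries, and those of $b$, to a polynomially fine grid. This gives at most $\exp(CrK\log(NT))$ pairs that approximate every admissible pair within $(NT)^{-3}$ in the maximum norm. On this range, both sums in (D.3) are Lipschitz in the maximum norm with constant $C(NT)^2$. Rounding therefore changes them by at most $C/(NT)\le C\tau$. A union bound with $x=CrK\log(NT)$ completes the proof. □
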